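\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{url}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MC}{\mathcal{M}_{\text{CFL}}}

\begin{document}
\title{A Short Proof of Optimal Linear Error Correcting Delivery for CFL Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karat, Thomas and Rajan determined the average and peak rates of optimal linear error correcting delivery for the coded prefetching of Chen, Fan and Letaief (CFL), which has $N$ files, $K\geq N$ users and cache size $1/K$. This paper gives a short, self-contained proof of their theorem. An explicit projection sends the library to another library in which one user per demanded file has an all-zero cache. A single identity shows that this projection serves both for delivery and for the converse. The cases $K=N$ and $K>N$ are treated together, and neither the CFL delivery algorithm nor any index coding bound is assumed. The rates for smaller caches follow for memory sharing with separately encoded parts.
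\end{abstract}

\section{Introduction}
In coded caching \cite{MaN}, a server holding $N$ files serves $K$ users over a shared link. The caches of the users are filled in a prefetching phase, before the demands are known. In the delivery phase each user asks for one file, and a common broadcast has to satisfy all of them. Prefetching may be uncoded \cite{MaN,YMA} or coded. For $K\geq N$ and caches of size $M=1/K$ files, Chen, Fan and Letaief \cite{CFL} attained the optimal peak rate by caching sums of subfiles. Their placement is called CFL prefetching.

Delivery that must survive $\delta$ erroneous transmissions was studied by Karat, Thomas and Rajan, first for uncoded prefetching \cite{KTR} and then for CFL prefetching \cite{KTR2}; see also their journal article \cite{KTR3}. The main theorem of \cite{KTR2} states that optimal linear delivery takes $N_q[\kappa,2\delta+1]$ transmissions, where $\kappa$ is an explicitly given min-rank, and derives the rates from this. Its proof bounds the generalized independence number $\alpha$ from below in four cases. It takes the matching upper bounds on $\kappa$ from the two delivery schemes of \cite{CFL}. It then applies the inequality $\alpha\leq\kappa$ and the $\alpha$- and $\kappa$-bounds for error correcting index codes \cite{DSC,ByC}.

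The proof given here rests on one observation: \emph{the subspace of libraries that gives the lower bound can itself be used as the set of messages to be broadcast}. The contributions are the following.
\begin{itemize}
\item A projection onto this subspace is written down, and one identity verifies both its range and its decodability. This gives $\alpha=\kappa$ and their value for all $K\geq N$ and all demands (Section~\ref{Sec:alpha}).
\item For CFL prefetching, error correcting delivery is shown directly to be equivalent to classical error correction on this subspace. The equivalence holds for linear schemes and also for unrestricted ones (Theorem~\ref{Thm:equiv}).
\item The average and peak rates of linear delivery are deduced, at $M=1/K$ and under memory sharing with separately encoded parts (Theorem~\ref{Thm:avg} and Corollary~\ref{Cor:peak}). Linearity and separate encoding are implicit in the proof in \cite{KTR2}. Example~\ref{eg:limits} shows that the formulas can fail without either.
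\end{itemize}

Several ingredients are due to others. The subspace is the one constructed in \cite{KTR2}. The projection carries the same information as the CFL broadcast, so it is that scheme in different coordinates. Leaders are used as in \cite{YMA}, and Rajput and Rajan \cite{RaR} give a compact description of CFL delivery with $K$ subfiles per file, in which users are paired with their leaders. The two directions of Theorem~\ref{Thm:equiv} are the concatenation and restriction arguments behind the bounds of \cite{DSC,ByC}; for nonlinear codes and confusable messages see \cite{GuR}. What is added here is the choice of coordinates \eqref{eq:P}, which lets one construction do the work of both bounds.

Throughout, $\Fq$ is the field of order $q$ and $[K]=\{1,\ldots,K\}$. The $i$th row of a matrix $X$ is $X_i$, and distance means Hamming distance. We write $N_q[k,d]$ for the least length of a $k$-dimensional linear code over $\Fq$ with minimum distance at least $d$, and put $N_q[0,d]=0$. Passing to subcodes shows that $N_q[k,d]$ is nondecreasing in $k$.

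\section{Preliminaries and Background}
This section contains only definitions. No outside result is used in the proofs that follow it.

\subsection{CFL Prefetching}
Let $K\geq N$. Each file consists of $n$ subfiles, which are modelled, as in \cite{KTR2}, by elements of $\Fq$. (Longer subfiles are strings over $\Fq$, to which the same scheme is applied symbol by symbol.) The \emph{library} is thus a matrix $X\in\Fq^{N\times n}$ whose rows are the files.

Let $b\geq0$ be an integer with $Kb\leq n$. Group the first $Kb$ entries of $X_i$ into blocks $X_{i,1},\ldots,X_{i,K}\in\Fq^b$. User $k$ caches
\[
Y_k(X)=\sum_{i=1}^{N}X_{i,k},
\]
so the cache size is $M=b/n$. CFL prefetching $\MC$ is the case $(n,b)=(N,1)$ if $K=N$, and $(n,b)=(NK,N)$ if $K>N$. This value of $n$ is denoted by $n_{\text{CFL}}$. The same $n$ with $b=0$ gives the system with $M=0$.

\subsection{Error Correcting Delivery}
A demand $\bd=(d_1,\ldots,d_K)\in[N]^K$ is known to all parties, and $N_e(\bd)$ is its number of distinct entries. A \emph{$\delta$-error correcting delivery scheme} of length $L$ for $\bd$ is a map $E:\Fq^{N\times n}\to\Fq^L$ such that, for every $X$, each user $k$ can recover $X_{d_k}$ from $Y_k(X)$ and any word within distance $\delta$ of $E(X)$. Its rate is $L/n$, and it is \emph{linear} if $E$ is linear.

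For each demand take the least rate of a linear scheme. The \emph{average rate} $R^*(M,\delta)$ is the mean of this quantity over uniformly distributed $\bd$, and the \emph{peak rate} $R^*_{\text{worst}}(M,\delta)$ is its maximum. At $M=1/K$ and $M=0$ these refer to the two systems just described.

For $0<M<1/K$ they refer to \emph{memory sharing}. A fraction $\lambda=KM$ of each file is served by the system with $M=1/K$, and the remainder by the system with $M=0$; as usual, the file size is assumed to permit this split. The two parts are encoded separately, their rates add with weights $\lambda$ and $1-\lambda$, and $\delta$ bounds the total number of errors.

\subsection{Generalized Index Coding Parameters}
A demand defines an index coding problem with coded side information, with one receiver for each user and each subfile that the user wants. In the present notation its two parameters \cite{ByC,KTR2} are as follows. The \emph{min-rank} $\kappa(\bd)$ is the least rank of a map
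\begin{equation}
X\longmapsto\big(X_{d_k}+Y_k(X)A_k\big)_{k\in[K]},
\qquad A_k\in\Fq^{b\times n}.
\label{eq:minrank}
\end{equation}
The \emph{generalized independence number} $\alpha(\bd)$ is the largest dimension of a subspace of $\Fq^{N\times n}$ in which every nonzero $Z$ satisfies
\begin{equation}
Y_k(Z)=0\ \text{ and }\ Z_{d_k}\neq0\quad\text{for some }k\in[K].
\label{eq:conf}
\end{equation}

\section{Generalized Independence Number by Projection}
\label{Sec:alpha}
Fix $n$, $b$ and $\bd$. Let $\ell(k)$ be the first user having the same demand as user $k$, and call $k$ a \emph{leader} if $\ell(k)=k$. Every demanded file has exactly one leader. Put
\begin{equation}
r(\bd)=
\begin{cases}
nN_e(\bd) & \text{if } N_e(\bd)<N,\\
N(n-b) & \text{if } N_e(\bd)=N.
\end{cases}
\label{eq:r}
\end{equation}
We first show the construction on an instance from \cite{CFL,KTR2}.

\begin{exmp}
\label{eg:proj}
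Let $N=3$, $K=4$, $(n,b)=(12,3)$ and $\bd=(1,2,3,1)$. The leaders are users $1$, $2$ and $3$. Writing $Y_k$ for $Y_k(X)$, the server forms
\[
\setlength{\arraycolsep}{3pt}
\begin{bmatrix}
X_{1,1}-Y_1 & X_{1,2} & X_{1,3} & X_{1,4}-Y_1\\
X_{2,1} & X_{2,2}-Y_2 & X_{2,3} & X_{2,4}\\
X_{3,1} & X_{3,2} & X_{3,3}-Y_3 & X_{3,4}
\end{bmatrix}.
\]
The block columns sum to $0,0,0$ and $Y_4-Y_1$. Hence nine blocks, or $27$ symbols, describe this matrix. Each leader restores its row by adding back its cache. User $4$ does the same after finding $Y_1$ from the last sum.
\end{exmp}

\begin{lem}
\label{Lem:proj}
There are a subspace $\cS\subseteq\Fq^{N\times n}$ of dimension $r(\bd)$ and a linear map $P:\Fq^{N\times n}\to\cS$ such that
\begin{enumerate}
\item[(i)] for every user $k$, the file $X_{d_k}$ is a linear function of $P(X)$ and $Y_k(X)$;
\item[(ii)] every $T\in\cS$ is determined by its demanded rows, and has $Y_k(T)=0$ for all leaders $k$.
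\end{enumerate}
\end{lem}

\begin{IEEEproof}
Suppose that some file $u$ is not demanded. Let $P$ keep the demanded rows, replace row $u$ by minus their sum, and replace all other rows by zero. Let $\cS$ be the image of $P$. Its dimension is $nN_e(\bd)$ and all column sums vanish on it, so (i) and (ii) hold.

Suppose that all files are demanded. Let $\cS$ consist of all $T$ with $Y_k(T)=0$ for the $N$ leaders $k$. These $Nb$ equations concern distinct columns, so $\dim\cS=N(n-b)$, and (ii) holds. Define $T=P(X)$ by
\begin{equation}
T_{d_k,k}=X_{d_k,k}-Y_{\ell(k)}(X),\qquad k\in[K],
\label{eq:P}
\end{equation}
leaving all other entries unchanged. Summing block column $k$ gives
\begin{equation}
Y_k(T)=Y_k(X)-Y_{\ell(k)}(X).
\label{eq:key}
\end{equation}
For a leader the right side is zero, so $T\in\cS$. For an arbitrary user $k$, \eqref{eq:key} yields $Y_{\ell(k)}(X)$ from $T$ and $Y_k(X)$. Adding this vector to the blocks $T_{d_k,j}$ with $d_j=d_k$ restores $X_{d_k}$, which proves (i).
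\end{IEEEproof}

In both cases $P$ fixes $\cS$ pointwise, so it is a projection. The next statement contains Theorems 3.2 and 3.4 of \cite{KTR2}.

\begin{thm}
\label{Thm:alpha}
For every demand, $\alpha(\bd)=\kappa(\bd)=r(\bd)$.
\end{thm}

\begin{IEEEproof}
By (ii), a nonzero $Z\in\cS$ has a nonzero demanded row, and the leader of that file satisfies \eqref{eq:conf}. So $r\leq\alpha$. A map \eqref{eq:minrank} cannot vanish at a $Z$ satisfying \eqref{eq:conf}, since its $k$th component there is $Z_{d_k}$. So $\alpha\leq\kappa$. By (i), some map \eqref{eq:minrank} factors through $P$. So $\kappa\leq r$.
\end{IEEEproof}

\section{Optimal Error Correcting Delivery for CFL Prefetching}
\label{Sec:ECD}
Lemma~\ref{Lem:proj} turns a classical code on $\cS$ into a delivery scheme, and a delivery scheme into a classical code on $\cS$.

\begin{thm}
\label{Thm:equiv}
For the prefetching with parameters $(n,b)$, a $\delta$-error correcting delivery scheme of length $L$ for $\bd$ exists if and only if $\Fq^L$ contains a code with $q^{r(\bd)}$ words at pairwise distance at least $2\delta+1$. The same holds when both are required to be linear. In particular, the least length of a linear scheme is $N_q[r(\bd),2\delta+1]$.
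\end{thm}

\begin{IEEEproof}
Given the code, choose a bijection $G$ from $\cS$ onto it, linear if the code is linear, and broadcast $G(P(X))$. Every user corrects the errors, obtains $P(X)$, and decodes by (i).

Given a scheme $E$, suppose that $T,T'\in\cS$ have encodings at distance at most $2\delta$. Some word lies within distance $\delta$ of both encodings. By (ii), each leader has the same cache, namely zero, under $T$ and under $T'$. On receiving that word it therefore outputs the same file in both situations. Thus $T$ and $T'$ agree in all demanded rows, and $T=T'$ by (ii). Hence $E(\cS)$ is the required code, and it is linear if $E$ is.
\end{IEEEproof}

The main theorem of \cite{KTR2} (Theorem 4.1 there) and its corollary now follow.

\begin{thm}
\label{Thm:avg}
For $K\geq N$, CFL prefetching and linear delivery,
\[
R^*(1/K,\delta)=\mathbb{E}_{\bd}\bigg[\frac{N_q[\kappa(\bd),2\delta+1]}{n_{\text{CFL}}}\bigg],
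\]
where $\kappa(\bd)$ is given by \eqref{eq:r}. Under memory sharing with separately encoded parts, $R^*(M,\delta)$ on $[0,1/K]$ is the lower convex envelope of its two endpoint values. That is, with $\lambda=KM$,
\begin{equation}
R^*(M,\delta)=\lambda R^*(1/K,\delta)+(1-\lambda)R^*(0,\delta).
\label{eq:share}
\end{equation}
\end{thm}

\begin{IEEEproof}
The first formula is Theorem~\ref{Thm:equiv} averaged over $\bd$, with $r=\kappa$ by Theorem~\ref{Thm:alpha}.

Under memory sharing it suffices that each part correct $\delta$ errors. This is also necessary, because the files of one part may be zero while all the errors fall in the other. For each $\bd$, the least rate is therefore the weighted sum of the least rates of the two parts. Averaging gives \eqref{eq:share}.
\end{IEEEproof}

\begin{cor}
\label{Cor:peak}
For $K\geq N$, CFL prefetching and linear delivery,
\[
R^*_{\text{worst}}(1/K,\delta)=\frac{N_q[\kappa_{\text{worst}},2\delta+1]}{n_{\text{CFL}}},
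\]
where $\kappa_{\text{worst}}$ is $N(N-1)$ if $K=N$ and $N^2(K-1)$ if $K>N$. Under memory sharing with separately encoded parts, \eqref{eq:share} also holds for $R^*_{\text{worst}}$.
\end{cor}

\begin{IEEEproof}
Since $K\geq N$, a demand with $N_e(\bd)=N$ exists. Since $Nb\leq n$, we have $(N-1)n\leq N(n-b)$. Such a demand therefore maximizes $r(\bd)$, and with it the rate, at $M=0$ and $M=1/K$ simultaneously.
\end{IEEEproof}

We close with two examples. For the binary lengths below, recall that shortened Hamming codes give $N_2[k,3]=k+s$, where $s$ is the least integer with $2^s\geq k+s+1$ \cite{MS}.

\begin{exmp}
In Example~\ref{eg:proj} take $q=2$ and $\delta=1$. Encoding the $27$ symbols with a $[33,27,3]_2$ shortened Hamming code is an optimal linear scheme, of rate $33/12$. (The arXiv text of \cite{KTR2} lists $N_2[27,3]$ as $42$; the correct value is $33$.)
\end{exmp}

\begin{exmp}
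\label{eg:limits}
Neither restriction in Theorem~\ref{Thm:avg} can be dropped.

\emph{Linearity.} Let $N=K=4$, $q=2$, $\delta=2$ and $N_e(\bd)=2$, so that $r(\bd)=8$. The punctured Nordstrom--Robinson code has length $15$, distance $5$ and $2^8$ words, and no linear code has these parameters \cite{MS}. By Theorem~\ref{Thm:equiv}, a nonlinear scheme for this demand is shorter than every linear one.

\emph{Separate encoding.} Let $N=K=2$, $q=2$, $\delta=1$ and $M=1/4$. Each subfile in either part is a quarter of a file. Separate encoding takes $5+5$ transmissions if $N_e(\bd)=1$, and $5+7$ if $N_e(\bd)=2$. The same caches form the prefetching with $(n,b)=(4,1)$. By Theorem~\ref{Thm:equiv}, optimal joint linear encoding takes only $N_2[4,3]=7$ and $N_2[6,3]=10$ transmissions, respectively.
\end{exmp}

\section{Conclusion}
For CFL prefetching, the library can be projected onto a subspace on which the caches of the leaders vanish, in such a way that every user can still decode. Protecting that subspace against $\delta$ errors is both necessary and sufficient for delivery. This proves the equality $\alpha=\kappa$ and the formulas of Karat, Thomas and Rajan for the average and peak rates of linear delivery.

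\begin{thebibliography}{11}

\bibitem{MaN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{YMA}
Q.~Yu, M.~A. Maddah-Ali and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018. arXiv:1609.07817.

\bibitem{CFL}
Z.~Chen, P.~Fan and K.~B. Letaief, ``Fundamental limits of caching: improved bounds for users with small buffers,'' \emph{IET Communications}, vol.~10, no.~17, 2016. arXiv:1407.1935.

\bibitem{KTR}
N.~S. Karat, A.~Thomas and B.~S. Rajan, ``Optimal error correcting delivery scheme for coded caching with symmetric batch prefetching,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~2092--2096. arXiv:1712.08113.

\bibitem{KTR2}
N.~S. Karat, A.~Thomas and B.~S. Rajan, ``Optimal error correcting delivery scheme for an optimal coded caching scheme with small buffers,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~1710--1714. Numbering and comparisons refer to arXiv:1801.02061.

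\bibitem{KTR3}
N.~S. Karat, A.~Thomas and B.~S. Rajan, ``Optimal linear error correcting delivery schemes for two optimal coded caching schemes,'' \emph{Entropy}, vol.~22, no.~7, art.~766, 2020.

\bibitem{DSC}
S.~H. Dau, V.~Skachek and Y.~M. Chee, ``Error correction for index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013. arXiv:1105.2865.

\bibitem{ByC}
E.~Byrne and M.~Calderini, ``Error correction for index coding with coded side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, 2017. arXiv:1506.00785.

\bibitem{RaR}
C.~Rajput and B.~S. Rajan, ``On cache-aided multi-user private information retrieval with small caches,'' arXiv:2212.12888, Section III-A.

\bibitem{GuR}
A.~Gupta and B.~S. Rajan, ``Error-correcting functional index codes, generalized exclusive laws and graph coloring,'' arXiv:1510.04820.

\bibitem{MS}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

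\end{thebibliography}

\end{document}
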